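# Finitely many sign conditions verify the optimal value function near a linearly controllable equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary Hamilton-Jacobi-Bellman (HJB) equation can have many solutions, and nonnegativity singles out the optimal value function $v^*$ near the equilibrium. We ask at how many points the sign has to be checked. We consider control-affine problems in $\mathbb R^N$ with a controllable linearization and a state cost with positive definite quadratic part. For one input, and for generic data with several inputs, $2N$ points suffice. Every $C^1$ solution that vanishes at the origin and is nonnegative at these points equals $v^*$ on a fixed neighborhood of the origin. For $C^2$ solutions $N$ points suffice, and both numbers are sharp. No bound on the candidate is assumed, and small relative residuals are allowed. More generally, we characterize the finite configurations that verify in this robust sense at all small scales. Repeated eigenvalues can force their size to be exponential in the number of inputs. Consequently, minimal-norm collocation in a reproducing kernel Hilbert space (RKHS) containing $v^*$ converges locally with a fixed number of inequality constraints. In contrast, for sufficiently flat Matérn product kernels, centers chosen independently of the problem can produce a destabilizing feedback unless their number is exponential in $N$.

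***Key words*** — Verification conditions, Hamilton-Jacobi-Bellman equation, algebraic Riccati equation, reproducing kernel Hilbert spaces, collocation methods

***MSC*** — 49L20, 49N10, 49N35, 46E22, 41A29

## 1 Introduction

A solution of the HJB equation yields a useful feedback law only if it is the right solution, since the others may destabilize the system. We study how little information is needed to tell them apart. Consider the control-affine system and cost

$$\dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\mathbb R^N,\qquad J_T(x,\mathbf u):=\int_0^T\big[h(\mathbf x)+\|\mathbf u\|_R^2\big]\,dt,$$

where $\|u\|_R^2:=\langle u,Ru\rangle$ and trajectories that blow up have infinite cost. The optimal value function (OVF) is

$$v^*(x):=\inf\big\{J_\infty(x,\mathbf u):\ \mathbf u\in L^\infty([0,\infty);\mathbb R^M)\big\}.$$

**Assumption 1.** The maps $f,g,h$ are $C^1$ on $\mathbb R^N$, with $f(0)=0$, $h(0)=0$ and $h(x)>0$ for $x\ne0$. The matrix $R$ is symmetric positive definite.

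Throughout, $\Omega$ is a domain containing the origin, and $\mathbb B_r$ is the open ball of radius $r$ about the origin. For $v\in C^1(\Omega)$ define the residual and the feedback

$$\mathrm{HJB}(v,x):=\langle f(x),\nabla v(x)\rangle-\tfrac14\|g(x)^\top\nabla v(x)\|_{R^{-1}}^2+h(x),\qquad u_v(x):=-\tfrac12R^{-1}g(x)^\top\nabla v(x).$$

Completing the square shows that every trajectory in $\Omega$ with a square-integrable control satisfies

$$v(\mathbf x(0))-v(\mathbf x(T))=\int_0^T\big[h(\mathbf x)-\mathrm{HJB}(v,\mathbf x)+\|\mathbf u\|_R^2-\|\mathbf u-u_v(\mathbf x)\|_R^2\big]\,dt. \tag{1.1}$$

If $v^*\in C^1(\Omega)$, dynamic programming gives $\mathrm{HJB}(v^*,\cdot)=0$. In this situation Ehring, Azmi and Haasdonk [1, Theorem 2.1] show that the verification conditions

$$\mathrm{HJB}(v,\cdot)=0\ \text{ on }\Omega,\qquad v(0)=0,\qquad v\ge0\ \text{ on }\Omega \tag{1.2}$$

imply $v=v^*$ near the origin. They recover $v^*$ by minimizing an RKHS norm, with the equation and an inequality imposed at every collocation point. The number of inequalities therefore tends to infinity in their convergence theory, although the inequalities had little effect in their experiments. This raises the question answered here.

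*How many of the inequalities in (1.2) are needed, and where must they be placed?*

We first review the existing ways of selecting the correct solution.

**Riccati theory.** For controllable linear-quadratic problems, Willems [2] described the quadratic solutions through two extremal solutions and invariant subspaces; see also [3]. Our test points are built from these objects. The candidates, however, need not be quadratic, and the problem need not be linear.

**Positivity everywhere.** Besides [1], You, Molu and Abraham [4] exclude wrong solutions by positivity. They observe that residual minimization can find destabilizing solutions, and they use a positive definite network architecture. Both approaches rely on the sign throughout a domain.

**Conditions on the Hessian.** The local theory of Lukes [5] identifies the quadratic part of $v^*$ with the stabilizing Riccati solution. Hamzi and Vaidya [6] impose this identity as $N(N+1)/2$ equality constraints in a kernel method. This requires twice differentiable candidates.

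**Residual bounds and optimal recovery.** Liu [7] derives error bounds from relative residual bounds of the type used below. Our final step, from nonnegativity on a ball to an error bound, is a standard argument of this kind. The nonlinear optimal recovery framework is due to Chen, Hosseini, Owhadi and Stuart [8]. Bacchetta, Ehring and Haasdonk [9] show that, without uniqueness, its approximants approach the set of minimal-norm solutions. That set need not contain the OVF.

To our knowledge, the number of sign conditions needed for verification has not been studied before. Our results assume a controllable linearization and a positive definite quadratic part of $h$.

Section 2 characterizes the verifying configurations in terms of the linearization. Section 3 counts their points. It gives the sharp generic bounds $2N$ and $N$, and an exponential lower bound for the $N$-dimensional version of the example in [1, Section 2]. Section 4 treats kernel collocation. Section 5 contains two model problems, one of which shows that stabilizability cannot replace controllability. Section 6 concludes, and the main proof is in Appendix A.

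## 2 Finite verification conditions for the OVF

We start with the example of [1, Section 2]: $N=M=2$, $f(x)=x$, $g=R=I$ and $h(x)=\|x\|^2$. For every unit vector $e$, the function

$$(1+\sqrt2)\|x\|^2-2\sqrt2\,\max\{\langle x,e\rangle,0\}^2 \tag{2.1}$$

is a $C^1$ solution of the HJB equation. It is negative exactly where the angle between $x$ and $e$ is less than $\pi/8$. Hence any eight sign conditions are passed by a wrong solution. It will turn out that nine suitably placed conditions exclude all wrong solutions. To state the general result, we need the analogues of (2.1).

**Assumption 2.** The pair $A:=Df(0)$, $B:=g(0)$ is controllable, and $h(x)=\|x\|_Q^2+o(\|x\|^2)$ as $x\to0$, with $Q$ symmetric positive definite.

Put $G:=BR^{-1}B^\top$. Under Assumption 2, the algebraic Riccati equation (ARE)

$$A^\top P+PA-PGP+Q=0$$

has a unique symmetric solution $P_+$ for which $A-GP_+$ has its spectrum in the open left half-plane. It also has a unique symmetric solution $P_-$ for which

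$$A_-:=A-GP_-$$

has its spectrum in the open right half-plane. These satisfy $P_-\prec0\prec P_+$; see [2, 3]. We write

$$q_\pm(x):=\langle x,P_\pm x\rangle,\qquad \Delta:=P_+-P_-,\qquad \langle x,y\rangle_\Delta:=\langle x,\Delta y\rangle.$$

The *linearized equation* is the HJB equation with data $(Ax,B,\|x\|_Q^2)$. By the ARE, a function $w=q_-+W$ solves it if and only if

$$\langle A_-x,\nabla W(x)\rangle=\tfrac14\|\nabla W(x)\|_G^2. \tag{2.2}$$

Let $\mathcal E_1$ consist of

- the rays $[0,\infty)e$, where $e$ is a real eigenvector of $A_-$;
- the planes $\operatorname{span}\{\operatorname{Re}\zeta,\operatorname{Im}\zeta\}$, where $\zeta$ is an eigenvector for a nonreal eigenvalue.

Let $\mathcal E_2$ be the same family with the rays replaced by the lines $\mathbb Re$. Every member $K$ of either family is a closed convex cone, invariant under $\exp(tA_-)$ for all $t\in\mathbb R$. With $\Pi_K$ the nearest-point projection in the $\Delta$-norm, set

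$$v_K(x):=q_-(x)+\|x-\Pi_Kx\|_\Delta^2=q_+(x)-\|\Pi_Kx\|_\Delta^2. \tag{2.3}$$

When $K$ is a subspace, this is one of Willems' quadratic solutions.

**Lemma 2.1.** *Let Assumptions 1 and 2 hold, and let $\ell\in\{1,2\}$ and $K\in\mathcal E_\ell$. Then $v_K$ is a $C^\ell$ solution of the linearized equation. It is positively homogeneous of degree two and negative on $K\setminus\{0\}$.*

*Proof.* The squared distance $W$ to a closed convex set is $C^1$, and it is quadratic if the set is a subspace. With $y=\Pi_Kx$ and $s=x-y$, we have $\nabla W(x)=2\Delta s$. The function $t\mapsto\|x-\exp(tA_-)y\|_\Delta^2$ is minimal at $t=0$, so $\langle A_-y,\Delta s\rangle=0$. Thus (2.2) reduces to

$$2\langle A_-s,\Delta s\rangle=\|\Delta s\|_G^2, \tag{2.4}$$

which is (2.2) for the solution $w=q_+$. The other claims follow from (2.3). ∎

We call $v\in C^1(\Omega)$ a *$\delta$-solution* if $v(0)=0$ and

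$$|\mathrm{HJB}(v,x)|\le\delta\,h(x)\qquad\text{for all }x\in\Omega.$$

**Definition 2.2.** A finite set $Y\subset\mathbb R^N$ is a *$C^\ell$-verification set* if there is $\delta_0\in(0,\frac12]$ with the following property. For every $\Omega$ there are $\varepsilon_0,\rho>0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le\delta_0$, every $\delta$-solution $v\in C^\ell(\Omega)$ with

$$v(\varepsilon y)\ge0\qquad\text{for all }y\in Y \tag{2.5}$$

satisfies

$$(1-\delta)v^*\le v\le(1+\delta)v^*\qquad\text{on }\mathbb B_\rho. \tag{2.6}$$

For $\delta=0$ this says that (2.5) can replace the last condition in (1.2).

**Theorem 2.3 (Finite verification of optimality).** *Let Assumptions 1 and 2 hold and let $\ell\in\{1,2\}$. A finite set $Y$ is a $C^\ell$-verification set if and only if*

$$\text{for every }K\in\mathcal E_\ell\text{ there is }y\in Y\text{ with }v_K(y)<0. \tag{2.7}$$

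*In that case the constants can be chosen so that, for every $v$ as in Definition 2.2, the feedback $u_v$ makes the origin asymptotically stable, and every closed-loop trajectory from $x\in\mathbb B_\rho$ has cost at most $\frac{1+\delta}{1-\delta}v^*(x)$.*

*Proof.* See Appendix A. ∎

The main point is that $\varepsilon_0$ and $\rho$ do not depend on the candidate, although no norm bound is imposed on it. A Taylor expansion cannot give this, even for $\ell=2$, because the scale on which the Hessian dominates depends on $v$. Section 5.2 shows that this obstruction is real.

The theorem assumes no regularity of $v^*$. It also dispenses with the two-sided quadratic bounds used in [1, Corollary 2.3] to obtain a uniform neighborhood. For nonlinear problems, our proof that (2.7) is necessary uses the tolerance $\delta_0>0$. For linear-quadratic problems, Lemma 2.1 shows that (2.7) is necessary already for exact solutions.

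## 3 The number of verification points

Let $\nu_\ell$ be the smallest cardinality of a $C^\ell$-verification set. Clearly $\nu_2\le\nu_1$. By Theorem 2.3, both numbers depend only on $(A,B,Q,R)$. Since $(A_-,B)$ is controllable, the Hautus test shows that every eigenvalue of $A_-$ has geometric multiplicity at most $M$.

**Theorem 3.1 (Geometrically simple eigenvalues).** *Let Assumptions 1 and 2 hold, and suppose that every eigenvalue of $A_-$ has geometric multiplicity one. Let $n_r$ be the number of distinct real eigenvalues and $n_c$ the number of distinct nonreal conjugate pairs. Then*

$$\nu_1\le2n_r+n_c\le2N,\qquad \nu_2\le n_r+n_c\le N.$$

*The multiplicity hypothesis holds whenever $M=1$, and for an open dense set of data $(A,B,Q,R)$ for every $M$. For every $N$ there is a single-input linear-quadratic problem with $\nu_1=2N$ and $\nu_2=N$.*

*Proof.* **Step 1 (Upper bounds).** The families $\mathcal E_1$ and $\mathcal E_2$ have $2n_r+n_c$ and $n_r+n_c$ members. Choosing one nonzero point from each member gives (2.7).

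**Step 2 (Genericity).** The case $M=1$ follows from the Hautus test. In general, $A_-$ represents the restriction of
$$\begin{bmatrix}A&-G\\-Q&-A^\top\end{bmatrix}$$
to the graph of $P_-$. The discriminant of the characteristic polynomial of this matrix is a polynomial in $(A,B,Q,R^{-1})$. It is nonzero at $B=0$, $A=\operatorname{diag}(1,\dots,N)$, and hence on an open dense set.

**Step 3 (Sharpness).** Take $A=\operatorname{diag}(1,\dots,N)$, $B=(1,\dots,1)^\top$, $R=1$ and $Q=\mu I$. The implicit function theorem at $(\mu,P)=(0,0)$ gives a symmetric ARE solution that tends to zero as $\mu\downarrow0$. Its closed-loop matrix tends to $A$, so it is $P_-$.

By (2.4), $A_-\Delta^{-1}+\Delta^{-1}A_-^\top=G$. Hence $\Delta^{-1}$ tends to the positive definite matrix $(1/(i+j))_{i,j}$. For small $\mu$, the family $\mathcal E_1$ consists of $2N$ rays, which converge to the coordinate half-axes. The inequality $v_K(y)<0$ means

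$$\|y-\Pi_Ky\|_\Delta^2<-q_-(y)=o(1)\|y\|^2.$$

For small $\mu$, the $2N$ sets $\{v_K<0\}$ are therefore pairwise disjoint. The same holds for the $N$ lines in $\mathcal E_2$. Condition (2.7) requires a point in each of these sets. ∎

Larger eigenspaces turn (2.7) into a covering problem.

**Theorem 3.2 (Repeated eigenvalues).** *Let Assumptions 1 and 2 hold, and let $\theta>0$ satisfy $-P_-\succeq\theta^2\Delta$. Then*

$$\nu_1\le N(1+2/\theta)^{2M}.$$

*If $N\ge2$ and $A=B=Q=R=I_N$, then $\nu_1$ is the least number of open caps of angular radius $\pi/8$ that cover the unit sphere, and*

$$\nu_1\ge\nu_2\ge(\sin\tfrac\pi8)^{1-N}>2.6^{\,N-1}.$$

*Proof.* Every $K\in\mathcal E_1$ lies in a real eigenspace or in the real span of a complex eigenspace. There are at most $N$ such spaces, each of dimension at most $2M$. In the $\Delta$-unit sphere of each, choose a maximal set with mutual $\Delta$-distances at least $\theta$. By volume comparison it has at most $(1+2/\theta)^{2M}$ points. A $\Delta$-unit vector of $K$ lies at distance less than $\theta$ from one of these points $y$. Thus $v_K(y)<q_-(y)+\theta^2\le0$.

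In the example, $P_\pm=(1\pm\sqrt2)I$ and $A_-=\sqrt2I$. So $\mathcal E_1$ consists of all rays, and $v_K$ is given by (2.1). Since $(1+\sqrt2)/(2\sqrt2)=\cos^2\frac\pi8$, condition (2.7) is the stated covering condition. For $\ell=2$, each point contributes two antipodal caps instead of one.

Two antipodal caps of radius $\vartheta\le\pi/2$ have normalized measure

$$\frac{\int_{\|z\|<\sin\vartheta}(1-\|z\|^2)^{-1/2}\,dz}{\int_{\|z\|<1}(1-\|z\|^2)^{-1/2}\,dz}\le\sin^{N-1}\vartheta, \tag{3.1}$$

where $z\in\mathbb R^{N-1}$ and the inequality follows by rescaling the numerator. This gives the lower bound. ∎

For $N=2$ the example has $\nu_1=9$ and $\nu_2=5$. The exponential growth comes from using only signs. It disappears if the size of $v$ is used as well.

**Corollary 3.3.** *Let Assumptions 1 and 2 hold, and let $z_1,\dots,z_N$ be a $\Delta$-orthonormal basis. The property in Definition 2.2 holds for $\ell=1$ with (2.5) replaced by the single linear inequality*

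$$\sum_{i=1}^N\big[v(\varepsilon z_i)+v(-\varepsilon z_i)\big]\ge\varepsilon^2\Big(2\sum_{i=1}^Nq_+(z_i)-\frac12\Big). \tag{3.2}$$

*The OVF satisfies (3.2) for all sufficiently small $\varepsilon$.*

*Proof.* See Appendix A.4. ∎

## 4 Optimal recovery with finitely many inequalities

Let $k\in C^2(\Omega\times\Omega)$ be a positive definite kernel. Its RKHS $\mathcal H_k(\Omega)$ consists of $C^1$ functions, and evaluations of values and first derivatives are continuous on it. Let $X_n\subset\Omega\setminus\{0\}$ be a set of $n$ centers.

### 4.1 Verification points adapted to the linearization

We keep the equality constraints of [1] and impose inequalities only on a fixed set:

$$\min_{v\in\mathcal H_k(\Omega)}\|v\|_{\mathcal H_k(\Omega)}\quad\text{s.t.}\quad \mathrm{HJB}(v,\cdot)=0\text{ on }X_n,\quad v(0)=0,\quad v\ge0\text{ on }\varepsilon Y. \tag{4.1}$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, and suppose that $v^*\in\mathcal H_k(\Omega)\subset C^\ell(\Omega)$ with $\ell\in\{1,2\}$. Let $Y$ be a $C^\ell$-verification set with constants $\varepsilon_0,\rho$, and fix $0<\varepsilon\le\varepsilon_0$. Let the sets $X_n$ be nested, with union dense in $\Omega$. Then (4.1) has minimizers, and every sequence of minimizers satisfies*

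$$\|v_n-v^*\|_{\mathcal H_k(\mathbb B_\rho)}\to0.$$

*If $\mathcal H_k(\Omega)$ consists of real-analytic functions, the convergence holds in $\mathcal H_k(\Omega)$.*

*Proof.* We use the compactness argument of [1, 8, 9]. The feasible set is weakly closed and contains $v^*$. Hence minimizers exist, and their norms are bounded by that of $v^*$.

Let $\bar v$ be the weak limit of a subsequence. Values and gradients converge pointwise. So $\bar v$ solves the equation on $\bigcup_nX_n$, and by continuity on $\Omega$. It also satisfies the other constraints, so $\bar v=v^*$ on $\mathbb B_\rho$. In the analytic case, the identity theorem gives $\bar v=v^*$ on $\Omega$.

Since $\bar v$ is feasible for every $n$, we have $\|v_n\|\le\|\bar v\|$. The subsequence therefore converges strongly. Restriction to $\mathbb B_\rho$ does not increase the RKHS norm, and the argument applies to every subsequence. ∎

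Under the hypothesis of Theorem 3.1, at most $2N$ inequalities are needed, however large $n$ is.

### 4.2 Centers chosen independently of the problem

The two schemes of [1] use, in place of the last constraint in (4.1), either

$$v\ge0\ \text{ on }X_n\qquad\text{or}\qquad\alpha\|x\|^2\le v(x)\le\beta\|x\|^2\ \text{ on }X_n. \tag{4.2}$$

We take $\alpha=\frac12\lambda_{\min}(P_+)$ and $\beta=2\lambda_{\max}(P_+)$, as in the experiments there. Consider product kernels

$$k(x,y)=\langle x,y\rangle^2\,\tilde k(x,y),\qquad \tilde k(0,0)=1,\qquad \|1\|_{\mathcal H_{\tilde k}(\Omega)}\le2, \tag{4.3}$$

where $\tilde k\in C^2$ is positive definite. On a bounded domain, this class contains the linear Matérn product kernel of [1] for every sufficiently small shape parameter; see Appendix B.

By Aronszajn's theorem on sums of kernels [10], $\mathcal H_k(\Omega)$ consists of the functions $v(x)=\langle x,F(x)x\rangle$ with entries $F_{ab}\in\mathcal H_{\tilde k}(\Omega)$, and

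$$\|v\|_{\mathcal H_k(\Omega)}^2=\min_F\sum_{a,b}\|F_{ab}\|_{\mathcal H_{\tilde k}(\Omega)}^2. \tag{4.4}$$

In particular, it contains every quadratic form.

**Theorem 4.2.** *For every $N\ge2$ there is a single-input linear-quadratic problem $(A,B,I,R)$ satisfying Assumption 2 with the following property. Fix a kernel (4.3) and centers $X_n$, and let $U$ be a uniformly distributed orthogonal matrix. With probability at least*

$$1-n\,(3/4)^{(N-1)/2},$$

*every minimizer $v$ of either scheme (4.2) for the data $(UAU^\top,UB,I,R)$ is destabilizing: the Jacobian of its closed loop at the origin has an eigenvalue with positive real part. This remains true if the HJB equation is imposed on all of $\Omega$.*

*Proof.* **Step 1 (The problem).** Begin with $A=\operatorname{diag}(1,-1,\dots,-1)$, $B=e_1$ and $R=\sqrt N$. Put $p_\pm=R\pm\sqrt{R^2+R}$, so that $-\frac12<p_-<0$. The ARE has the stabilizing solution $P_+$ and a second solution $\tilde P$, given by

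$$P_+=\operatorname{diag}(p_+,\tfrac12,\dots,\tfrac12),\qquad\tilde P=\operatorname{diag}(p_-,\tfrac12,\dots,\tfrac12).$$

They have two properties, where $\|\cdot\|_F$ denotes the Frobenius norm.

1. If $\|x\|=1$ and $|x_1|\le\frac12$, then $\alpha<\langle x,\tilde Px\rangle<\beta$. Indeed, $\alpha=\frac14$, and the quadratic form lies in $(\frac14,\frac12]$.
2. If $\|S\|_F\le2\|\tilde P\|_F$, then $A-GS$ has an eigenvalue with positive real part. Indeed, $2\|\tilde P\|_F<R$, and $A-GS$ is upper triangular with first diagonal entry $1-S_{11}/R$.

The closed-loop matrix of $P_+$ has the eigenvalues $-1$ and $-\sqrt{1+1/R}$. That of $\tilde P$ has the eigenvalues $-1$ and $\sqrt{1+1/R}$. In neither case do two eigenvalues sum to zero. By the implicit function theorem, both solutions persist under small perturbations of $A$. By compactness, so do the two properties. Matrices $A$ with $(A,e_1)$ controllable are dense, and we fix such a perturbation.

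**Step 2 (A feasible wrong solution).** By (3.1) with $\vartheta=\pi/3$ and a union bound, with the stated probability every center satisfies $|\langle Ue_1,x\rangle|\le\|x\|/2$. Then $\langle x,U\tilde PU^\top x\rangle$ solves the rotated HJB equation everywhere and satisfies (4.2). By (4.3) and (4.4), its norm is at most $2\|\tilde P\|_F$.

**Step 3 (Instability).** Every minimizer $v$ obeys the same norm bound. Choose $F$ attaining the minimum in (4.4), and let $S$ be the symmetric part of $F(0)$. Then $\|S\|_F\le2\|\tilde P\|_F$ and $\nabla v(x)=2Sx+O(\|x\|^2)$. The closed-loop Jacobian is similar to $A-GU^\top SU$, so the second property applies. ∎

For each of these problems, $2N$ adapted sign conditions suffice by Theorem 3.1. The exponential cost thus comes from the placement of the inequalities.

## 5 Model problems

### 5.1 Van der Pol oscillator

The problem in [1, Section 5.2] has

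$$f(x)=\begin{bmatrix}x_2\\-x_1+x_2(1-x_1^2)\end{bmatrix},\qquad g=\begin{bmatrix}0\\1\end{bmatrix},\qquad h(x)=\|x\|^2,\qquad R=\tfrac1{10}.$$

With $s=\sqrt{9+2\sqrt{11}}$, the entries of $P_\pm$ are

$$p_{12}=\frac{\sqrt{11}-1}{10},\qquad p_{22}=\frac{1\pm s}{10},\qquad p_{11}=\sqrt{11}\,p_{22}-p_{12}.$$

Thus $\Delta=\frac s5\operatorname{diag}(\sqrt{11},1)$. The eigenvectors of $A_-$ are $(1,\lambda)^\top$ with $\lambda^2-s\lambda+\sqrt{11}=0$, that is, $\lambda\approx1.208$ and $\lambda\approx2.746$.

For $y=(1,2)^\top$ we have $q_+(y)<4.33$, while $\|\Pi_Ky\|_\Delta^2>5.4$ for both corresponding rays. Therefore $\{y,-y\}$ is a $C^1$-verification set and $\{y\}$ is a $C^2$-verification set. For small $\varepsilon$, the single condition $v(\varepsilon,2\varepsilon)\ge0$ identifies the OVF near the origin among all $C^2$ solutions with $v(0)=0$.

### 5.2 A stabilizable problem without a verification set

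Write $\xi=x_2-x_1^2$ and take

$$f(x)=\begin{bmatrix}0\\-\xi\end{bmatrix},\qquad g(x)=\begin{bmatrix}1\\2x_1\end{bmatrix},\qquad h(x)=x_1^2+\xi^2,\qquad R=1.$$

Assumption 1 holds and $Q=I$. The linearization is stabilizable but not controllable. In the coordinates $(x_1,\xi)$, the dynamics are $\dot x_1=u$ and $\dot\xi=-\xi$. Substitution shows that, for every $a>0$,

$$v_a=\frac{\xi^2}2+x_1^2\,\frac{\xi^2-a^2}{\xi^2+a^2}$$

is a real-analytic solution on $\mathbb R^2$. It is nonnegative where $|\xi|\ge a$, and it equals $-x_1^2$ on the parabola $\xi=0$.

Let $Y$ be finite. For all but finitely many $\varepsilon>0$, no nonzero point of $\varepsilon Y$ lies on the parabola. For such $\varepsilon$ and small $a$, the wrong solution $v_a$ satisfies (2.5). Hence no verification set in the sense of Definition 2.2 exists.

## 6 Conclusion and Outlook

Under Assumptions 1 and 2, nonnegativity on a domain can be replaced by finitely many sign conditions. Their directions are determined by the extremal Riccati solutions of the linearization. Generically $2N$ conditions suffice, or $N$ for twice continuously differentiable candidates. Exponentially many can be necessary when eigenvalues repeat, or when the points are chosen without regard to the dynamics.

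The conclusions are local, except for analytic kernels. The constants $\varepsilon_0$ and $\delta_0$ come from a compactness argument and are not explicit, so a computable certificate would need effective bounds for them. Section 4 concerns global minimizers and makes no claim about the convergence of policy iteration. It remains open whether stabilizable problems always admit finitely many verifying points, if these are adapted to the nonlinear dynamics instead of being obtained by scaling a fixed set.

## Appendix A. Proofs of Theorem 2.3 and Corollary 3.3

Assumptions 1 and 2 are in force. We first show that rescaled candidates converge to solutions of the linearized equation. We then show that a limit which is not positive definite lies below some $v_K$.

### A.1 Compactness of rescaled solutions

Classical solutions can be compared with trajectories in both time directions, which bounds their second differences from both sides. This idea is known from [11, 12]. The bounds by $P_\pm$ are analogous to the Green bundle bounds for Tonelli Hamiltonians in [13]. Here the Hamiltonian may be degenerate and the equation holds only approximately, so we give a direct proof.

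We write $\deg b$ for the Brouwer degree of a vector field $b$ on $\mathbb B_1$ with respect to $0$.

**Lemma A.1.** *Let $r_j\to0$, $\varepsilon_j/r_j\to0$ and $\delta_j\to0$, and let $v_j$ be a $\delta_j$-solution on $\mathbb B_{r_j}$. Then a subsequence of $w_j(x):=\varepsilon_j^{-2}v_j(\varepsilon_jx)$ converges locally uniformly on $\mathbb R^N$ to a function $w$ with the following properties.*

1. *The functions $w-q_-$ and $q_+-w$ are convex, $\nabla w$ is Lipschitz, $w(0)=0$ and $\nabla w(0)=0$.*
2. *The function $w$ solves the linearized equation.*
3. *If all $v_j$ are $C^2$, then the closed-loop field $b(x):=Ax-\frac12G\nabla w(x)$ has $\deg b=\pm1$.*

*Proof.* Put $L_j=r_j/\varepsilon_j\to\infty$. On $\mathbb B_{L_j}$, the function $w_j$ is an exact solution for the data

$$f_j(x)=\frac{f(\varepsilon_jx)}{\varepsilon_j},\qquad g_j(x)=g(\varepsilon_jx),\qquad h_j(x)=\frac{h(\varepsilon_jx)-\mathrm{HJB}(v_j,\varepsilon_jx)}{\varepsilon_j^2}.$$

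Here $f_j,g_j$ are $C^1$ and $h_j$ is continuous. For some $\eta_j\to0$, we have on $\mathbb B_{L_j}$

$$\|f_j(x)-Ax\|\le\eta_j\|x\|,\qquad\|g_j(x)-B\|\le\eta_j,\qquad\big|h_j(x)-\|x\|_Q^2\big|\le\eta_j\|x\|^2. \tag{A.1}$$

All statements below are for large $j$. We use two observations repeatedly.

*Time reversal.* The function $-w_j$ solves the equation with data $(-f_j,g_j,h_j)$. The stabilizing Riccati solution for $(-A,B)$ is $-P_-$.

*Linear approximation.* Fix $T$, a bounded set of initial states and a bounded set of controls in $L^2(0,T)$. The trajectories of the $j$th system and of the linear system then differ by $o(1)$, uniformly on $[0,T]$ and over these sets. This follows from (A.1) and Gronwall's inequality.

**Step 1 (Quadratic bounds).** Apply the feedback $u=-R^{-1}B^\top P_+x$ to the $j$th system. The ARE and (A.1) give

$$\tfrac d{dt}q_+(\mathbf x)\le-\tfrac12\big(h_j(\mathbf x)+\|\mathbf u\|_R^2\big).$$

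For $\|x\|\le cL_j$, with a fixed small $c>0$, the trajectory stays in $\mathbb B_{L_j}$ and tends to zero. Its cost is at most $2q_+(x)$. Identity (1.1) and time reversal yield

$$2q_-(x)\le w_j(x)\le2q_+(x)\qquad\text{for }\|x\|\le cL_j. \tag{A.2}$$

**Step 2 (Closed-loop trajectories).** The closed-loop field $b_j$ of $w_j$ is continuous, so trajectories exist locally. Consider one on $[0,t]$, and suppose that $m:=\max_{[0,t]}\|\mathbf x\|\le cL_j$. By (1.1) and (A.2), its control satisfies $\|\mathbf u\|_{L^2(0,t)}\le Cm$. Hence

$$m\le\|\mathbf x(0)\|+C'(t+\sqrt t)\,m,$$

with constants independent of $j$. Thus $m\le2\|\mathbf x(0)\|$ for $t$ up to a fixed $t_0>0$.

Now fix $T$ and a bounded set of initial states, and iterate this estimate. The closed-loop trajectories exist on $[0,T]$ and are uniformly bounded. Their controls are uniformly bounded in $L^2(0,T)$.

**Step 3 (Comparison of nearby trajectories).** Let $x_j\to x$ and $z_j\to z$. Let $(\mathbf x_j,\mathbf u_j)$ be a closed-loop pair of $w_j$ on $[0,T]$ starting at $x_j$. Let $\boldsymbol\omega\in L^2(0,T)$ steer the linear system from $z$ to $0$, along a trajectory $\mathbf z$.

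By controllability, there is a linear map $E:\mathbb R^N\to L^2(0,T)$ such that $E\xi$ steers the linear system from $0$ to $\xi$. Start the $j$th system at $x_j+z_j$ with control $\mathbf u_j+\boldsymbol\omega+E\xi$. Let $\Psi_j(\xi)$ be its endpoint minus $\mathbf x_j(T)$.

The map $\Psi_j$ is continuous, and linear approximation gives $\Psi_j(\xi)=\xi+o(1)$ uniformly for $\|\xi\|\le1$. Brouwer's theorem, applied to $\xi-\Psi_j(\xi)$, gives zeros $\xi_j\to0$ of $\Psi_j$. The corresponding trajectory equals $\mathbf x_j+\mathbf z+o(1)$ and ends exactly at $\mathbf x_j(T)$.

Apply (1.1) to both trajectories and subtract. The terminal values cancel, and we obtain

$$w_j(x_j+z_j)-w_j(x_j)\le2\int_0^T\!\big[\langle\mathbf x_j,Q\mathbf z\rangle+\langle\mathbf u_j,R\boldsymbol\omega\rangle\big]dt+\int_0^T\!\big[\|\mathbf z\|_Q^2+\|\boldsymbol\omega\|_R^2\big]dt+o(1). \tag{A.3}$$

**Step 4 (Convergence and convexity).** Take $z=0$ and $\boldsymbol\omega=0$ in (A.3), and then exchange the two initial points. This shows that $w_j(x_j+z_j)-w_j(x_j)\to0$ whenever $z_j\to0$, also along any subsequence. Since each $w_j$ is continuous, the sequence is locally equicontinuous. By (A.2) and the Arzelà-Ascoli theorem, a subsequence converges locally uniformly to some $w$.

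Next add (A.3) for $(z,\boldsymbol\omega)$ and $(-z,-\boldsymbol\omega)$, using the same closed-loop pair. The linear terms cancel, so

$$w(x+z)+w(x-z)-2w(x)\le2\int_0^T\big[\|\mathbf z\|_Q^2+\|\boldsymbol\omega\|_R^2\big]\,dt.$$

Choose $\boldsymbol\omega$ to follow the optimal linear feedback until time $T-1$ and then steer to zero in unit time. As $T\to\infty$, the integral is at most $q_+(z)+o(1)$. Thus $q_+-w$ is midpoint convex, and hence convex by continuity. Time reversal shows that $w-q_-$ is convex.

A function that is both semiconcave and semiconvex has a Lipschitz gradient [14, Corollary 3.3.8]. Together with (A.2), this proves the first property.

**Step 5 (The limit equation).** Fix $x$, and let $x_j$ minimize $w_j-w+\|\cdot-x\|^2$ on the closed unit ball about $x$. Then $x_j\to x$, so

$$\nabla w_j(x_j)=\nabla w(x_j)-2(x_j-x)\to\nabla w(x).$$

Passing to the limit in the equation for $w_j$ at $x_j$ proves the second property.

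**Step 6 (The degree).** Suppose that $w_j\in C^2$. Away from the origin, $\langle b_j,\nabla w_j\rangle\le-h_j<0$. Hence $\deg b_j=\deg(-\nabla w_j)$, and $w_j$ has no critical point except the origin, which is one by (A.2).

This critical point is nondegenerate. Indeed, a vector $z\ne0$ in the kernel of the Hessian would give $\nabla w_j(tz)=o(t)$. The equation would then give $h_j(tz)=o(t^2)$, contrary to (A.1). Thus $\deg b_j=\pm1$.

We have not shown that $b_j$ converges uniformly, so we pass to the flows $\Phi_j^t$ of $b_j$ and $\Phi^t$ of $b$. The maps $(\Phi_j^t-\mathrm{id})/t$, for $0<t\le1$, extend continuously to $b_j$ at $t=0$. They have no zeros on the unit sphere, because $w_j$ decreases strictly along the flow away from the origin. Therefore $\deg b_j=\deg(\Phi_j^1-\mathrm{id})$, and likewise for $b$. It remains to show that $\Phi_j^1\to\Phi^1$ uniformly on $\overline{\mathbb B}_1$.

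Let $x_j\to x$. By Step 2, a subsequence of the closed-loop controls converges weakly in $L^2(0,1)$ to some $\mathbf u$. The linear input-to-state map is compact. By linear approximation, the trajectories therefore converge uniformly to the linear trajectory $\mathbf x$ with control $\mathbf u$. Identity (1.1) for $w_j$ and weak lower semicontinuity give

$$w(x)-w(\mathbf x(1))\ge\int_0^1\big[\|\mathbf x\|_Q^2+\|\mathbf u\|_R^2\big]\,dt.$$

Comparison with (1.1) for $w$ forces $\mathbf u=-\frac12R^{-1}B^\top\nabla w(\mathbf x)$ almost everywhere. Since $b$ is Lipschitz, $\mathbf x(1)=\Phi^1(x)$. This proves the uniform convergence and the third property. ∎

### A.2 Limits that are not positive definite

**Lemma A.2.** *Let $w$ have the first two properties in Lemma A.1, and suppose that $w(x_0)\le0$ for some $x_0\ne0$. Then $w\le v_K$ for some $K\in\mathcal E_1$. If $\deg b\ne0$, then $w\le v_K$ for some $K\in\mathcal E_2$.*

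*Proof.* The function $W:=w-q_-$ is convex and nonnegative. Its zero set $Z$ is closed and convex, contains $0$, and satisfies $\nabla W=0$ on $Z$. Since $W-\|\cdot\|_\Delta^2$ is concave,

$$W(x)\le\|x-z\|_\Delta^2\qquad\text{for all }z\in Z.$$

It therefore suffices to find a suitable $K\subset Z$.

**Step 1 (Invariance).** From (2.2) we obtain

$$b=A_-x-\tfrac12G\nabla W,\qquad\langle b,\nabla W\rangle=-\tfrac14\|\nabla W\|_G^2\le0. \tag{A.4}$$

So $Z$ is forward invariant under the flow of $b$. On $Z$ this flow is $\exp(tA_-)$. By (2.2), $W$ is also nonincreasing along $\exp(-tA_-)$. Thus $Z$ is invariant under $\exp(tA_-)$ for all real $t$, and so is the closed convex cone

$$\mathcal C:=\{e:\ \sigma e\in Z\text{ for all }\sigma\ge0\}.$$

**Step 2 (The cone is nontrivial).** Along the trajectory $\mathbf x$ of $b$ from $x_0$, we have $\frac d{dt}w(\mathbf x)\le-\|\mathbf x\|_Q^2$. Hence $w(\mathbf x(t))\le w(\mathbf x(1))<0$ for $t\ge1$, and the trajectory stays away from the origin. It follows that $w(\mathbf x(t))\to-\infty$ and $\|\mathbf x(t)\|\to\infty$.

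By (A.4), $W(\mathbf x(t))\le W(x_0)$. For fixed $\sigma\ge0$ and large $t$, convexity gives

$$W\Big(\frac{\sigma\,\mathbf x(t)}{\|\mathbf x(t)\|}\Big)\le\frac{\sigma W(x_0)}{\|\mathbf x(t)\|}\to0.$$

Every accumulation point of $\mathbf x(t)/\|\mathbf x(t)\|$ therefore lies in $\mathcal C$.

**Step 3 (An eigenvector).** If $\mathcal C\cap(-\mathcal C)\ne\{0\}$, this invariant subspace contains a member of $\mathcal E_2$ and a member of $\mathcal E_1$, and we are done.

Otherwise we use the Perron-Frobenius argument. There is a linear functional $l$ that is positive on $\mathcal C\setminus\{0\}$, and $\mathcal C\cap\{l=1\}$ is compact and convex. The map

$$x\mapsto\frac{\exp(tA_-)x}{l(\exp(tA_-)x)}$$

has a fixed point $e$ in this set. For small $t>0$, the matrix $tA_-$ is a convergent power series in $\exp(tA_-)-I$. Hence $A_-e=\lambda e$, with $\lambda>0$. The ray through $e$ lies in $Z$, which proves the first assertion.

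**Step 4 (The remaining case has degree zero).** Suppose that $\mathcal C\cap(-\mathcal C)=\{0\}$ and $\deg b\ne0$, and let $e$ be as in Step 3. Convexity gives

$$0=W(\sigma e)\ge W(x)+\langle\nabla W(x),\sigma e-x\rangle\qquad\text{for all }\sigma\ge0.$$

So $\langle\nabla W(x),e\rangle\le0$ for every $x$.

Since $\deg b\ne0$, the equation $b(x)=-\tau e$ has a solution for small $\tau>0$. At this point, (A.4) gives

$$\tfrac14\|\nabla W(x)\|_G^2=\tau\langle\nabla W(x),e\rangle\le0.$$

Both sides vanish. Thus $G\nabla W(x)=0$ and $A_-x=-\tau e$, that is, $x=-\tau e/\lambda$. Convexity now gives $W(x)\le\langle\nabla W(x),x\rangle=0$. Hence $x\in Z$, and invariance implies $-e\in\mathcal C$. This contradiction proves the second assertion. ∎

### A.3 Proof of Theorem 2.3

Assume (2.7). By homogeneity, we may rescale $Y$ so that $Y\subset\overline{\mathbb B}_1$.

**Step 1 (From the test points to a sphere).** We claim that there is $\kappa\in(0,\frac12]$ with the following property. If $r\le\kappa$, $0<\sigma\le\kappa r$, and $v\in C^\ell(\mathbb B_r)$ is a $\kappa$-solution, then

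$$v\ge0\text{ on }\sigma Y\quad\Longrightarrow\quad v>0\text{ on }\partial\mathbb B_\sigma. \tag{A.5}$$

Otherwise, take counterexamples for $\kappa=1/j$ and apply Lemma A.1 with $\varepsilon_j=\sigma_j$. The limit $w$ is nonnegative on $Y$ and nonpositive at some unit vector. Lemma A.2 gives $w\le v_K$ for some $K\in\mathcal E_\ell$. This contradicts (2.7).

**Step 2 (From the sphere to a fixed ball).** Put $\delta_0=\kappa$. Given $\Omega$, choose $r\le\kappa$ with $\mathbb B_r\subset\Omega$, and put $\varepsilon_0=\kappa r$. Let $v$, $\varepsilon$ and $\delta$ be as in Definition 2.2.

By (A.5), $v>0$ on $\partial\mathbb B_\varepsilon$. At a critical point of $v$ the residual equals $h$, so $v$ has no critical point other than the origin. Its minimum over $\overline{\mathbb B}_\varepsilon$ is therefore zero.

Let $\sigma\in[\varepsilon,\varepsilon_0]$ be maximal with $v\ge0$ on $\overline{\mathbb B}_\sigma$. This ball contains $\sigma Y$, so (A.5) gives $v>0$ on its boundary. By continuity and maximality, $\sigma=\varepsilon_0$. Hence

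$$v\ge0\qquad\text{on }\overline{\mathbb B}_{\varepsilon_0}. \tag{A.6}$$

**Step 3 (Confinement of trajectories).** On $\overline{\mathbb B}_{\varepsilon_0}$ we have $h(x)\ge c\|x\|^2$ for some $c>0$. Every trajectory in this ball therefore satisfies

$$\tfrac d{dt}\|\mathbf x\|^2\le C_1\big(h(\mathbf x)+\|\mathbf u\|_R^2\big). \tag{A.7}$$

The stabilizing linear feedback gives $v^*(x)\le C_0\|x\|^2$ near the origin. Choose $\rho$ so that this holds on $\mathbb B_\rho$ and $(1+3C_0C_1)\rho^2<\varepsilon_0^2$. These constants do not depend on $v$.

By (A.7), a trajectory from $x\in\mathbb B_\rho$ cannot reach $\partial\mathbb B_{\varepsilon_0}$ while its accumulated cost is at most $3C_0\|x\|^2$. If its total cost obeys this bound, then $\liminf_{t\to\infty}\|\mathbf x(t)\|=0$. Applying (A.7) to the tail of the trajectory gives $\mathbf x(t)\to0$.

**Step 4 (Comparison with the OVF).** Let $x\in\mathbb B_\rho\setminus\{0\}$. Step 3 applies to nearly optimal controls, and (1.1) gives $v(x)\le(1+\delta)J_\infty(x,\mathbf u)$ for them. Hence $v(x)\le(1+\delta)v^*(x)$.

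Now take a closed-loop trajectory of $u_v$ from $x\in\mathbb B_\rho$. While it stays in $\overline{\mathbb B}_{\varepsilon_0}$, (1.1) and (A.6) give

$$(1-\delta)J_t(x,\mathbf u)\le v(x)-v(\mathbf x(t))\le v(x)\le(1+\delta)v^*(x).$$

Since $\delta\le\frac12$, its accumulated cost is at most $3C_0\|x\|^2$. By Step 3 it stays in the ball for all time and tends to zero. Its control is bounded, so $(1-\delta)v^*(x)\le v(x)$. This proves (2.6) and the cost estimate. Stability follows from $\|\mathbf x(t)\|^2\le(1+3C_0C_1)\|x\|^2$.

**Step 5 (Necessity).** Suppose that $v_K\ge0$ on $Y$ for some $K\in\mathcal E_\ell$. By homogeneity, $v_K\ge0$ on every $\varepsilon Y$. Since $v_K$ solves the linearized equation and $\nabla v_K(x)=O(\|x\|)$, we have $\mathrm{HJB}(v_K,x)=o(\|x\|^2)$. For any $\delta_0>0$, it is therefore a $\delta_0$-solution of class $C^\ell$ on a sufficiently small ball $\Omega$. It takes negative values arbitrarily close to the origin, so (2.6) fails. ∎

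### A.4 Proof of Corollary 3.3

By Theorem 3.2 there is a $C^1$-verification set, so (A.5) is available for $\ell=1$. We claim that, after decreasing $\kappa$, inequality (3.2) at scale $\sigma$ also implies $v>0$ on $\partial\mathbb B_\sigma$.

Otherwise, Lemmas A.1 and A.2 give a limit $w\le v_K$ that satisfies (3.2) with $\varepsilon=1$. For a $\Delta$-unit vector $e\in K$, we have $v_K(x)\le q_+(x)-\max\{\langle x,e\rangle_\Delta,0\}^2$. Hence

$$\sum_i\big[w(z_i)+w(-z_i)\big]\le2\sum_iq_+(z_i)-\sum_i\langle z_i,e\rangle_\Delta^2=2\sum_iq_+(z_i)-1,$$

which is a contradiction. Steps 2–4 of Appendix A.3 now apply.

Finally, for every $\delta>0$, the function $q_+$ is a nonnegative $\delta$-solution on a small ball. Theorem 2.3 therefore gives $v^*=q_++o(\|x\|^2)$, and $v^*$ satisfies (3.2) for small $\varepsilon$. ∎

## Appendix B. Flat Matérn kernels satisfy (4.3)

Let $\tilde k_\gamma(x,y)=(1+\gamma\|x-y\|)\exp(-\gamma\|x-y\|)$, and let $\Omega$ be bounded. By scaling, it suffices to show that

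$$\limsup_{r\to0}\|1\|_{\mathcal H_{\tilde k_1}(\mathbb B_r)}\le1.$$

The space $\mathcal H_{\tilde k_1}(\mathbb R^N)$ is $H^{(N+3)/2}(\mathbb R^N)$ with an equivalent norm. Let $\chi$ be a smooth cutoff equal to one near the origin, and let $V_r$ be the closed span of $\{\tilde k_1(x,\cdot):x\in\mathbb B_r\}$. For small $r$, the norm in question is the norm of the orthogonal projection of $\chi$ onto $V_r$. As $r\downarrow0$, these projections converge to the projection onto $\bigcap_rV_r$.

Elements of this intersection represent distributions in $H^{-(N+3)/2}$ supported at the origin. Such distributions have order at most one. The functions $\chi$ and $\tilde k_1(0,\cdot)$ have the same value and gradient at the origin, so they have the same projection. Its norm is at most $\tilde k_1(0,0)^{1/2}=1$. ∎
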